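# ORDER-IQ: Random-Order Approximation of any-order Shapley Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value (SV) is an average over random orders of the features, and it also solves a weighted least squares problem. The Faithful Shapley Interaction Index (FSI) extends the second description to interactions. It has no known random-order formula, and it was observed to lack *s-efficiency*, a property that other Shapley interaction indices share. We show that s-efficiency is equivalent to having a random-order formula, and that its failure can be measured. Insert $q$ *phantom* features, which the model never sees, into the order. An index of order $s$ then has an unbiased linear permutation-based estimator that ignores null features and uses $O(d^s)$ evaluations, provided its mixing measure has a polynomial density of degree less than $s+q$ on $(0,1)$. Otherwise, every such estimator needs exponentially many evaluations. FSI of maximum order $s_0$ needs exactly $s_0-1$ phantoms. With these we construct ORDER-IQ, an unbiased estimator of all orders of FSI. In every draw it satisfies the efficiency and dummy axioms and is exact for models of order $s_0$, using the smallest possible number of evaluations. We also express the lower orders of FSI in discrete derivatives.

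## 1 Introduction

Shapley interactions explain a prediction by assigning scores to groups of features. The main definitions are the Shapley Interaction Index (SII) [15], the Shapley Taylor Interaction Index (STI) [23] and the FSI [26]. Each needs exponentially many model evaluations and is therefore approximated. SII and STI come with permutation-based (PB) estimators, whereas FSI is usually estimated by regression.

Fumagalli et al. [12] introduced SHAP-IQ, one estimator for all cardinal interaction indices (CIIs), and noticed a difference between the three. For SII and STI, the sum of the top-order scores depends only on the smallest and the largest coalitions. They call this s-efficiency and report from numerical checks that FSI does not have it. In separate remarks, they leave open whether PB approximation extends to other indices, and they note that SHAP-IQ cannot treat the lower orders of FSI because the weights are missing.

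We ask *what s-efficiency says about an index, and how far FSI is from having it*. The answer links these three remarks. The s-efficient indices are the averages over random orders, and FSI becomes such an average once $s_0-1$ phantom features join the order.

For pairs the result is short. Order the features and one phantom $z$ at random. The elements of $S\cup\{z\}$ cut the other features into consecutive gaps $\Gamma_0,\Gamma_1,\dots$. With $\delta^\nu_S$ the discrete derivative of the model,

$$I^{\mathrm{FSI}}(ij)=\mathbb E\big[\delta^\nu_{ij}(\Gamma_0\cup\Gamma_2)\big],\qquad I^{\mathrm{FSI}}(i)=\mathbb E\big[\delta^\nu_i(\Gamma_0)+\delta^\nu_i(\Gamma_1)-\delta^\nu_i(\Gamma_0\cup\Gamma_1)\big].$$

**Contribution.**

- We give a random-order formula for all orders of FSI. The resulting estimator, ORDER-IQ, uses one evaluation per score, plus one, in each draw (Theorem 4.3). Its error bounds per draw do not depend on the number of features (Proposition 4.4).
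- We give the CII weights of all orders of FSI, so that SHAP-IQ applies to them (Theorem 4.5).
- We determine all s-efficient CIIs. This yields a PB estimator of SII in which each permutation updates every score (Theorem 4.6).
- We determine how many phantoms an index needs, with an exponential lower bound for any smaller number (Theorem 4.7 and Corollary 4.8).

## 2 Related Work

The random-order formula for the SV is due to Shapley [21], and Castro et al. [3] turned it into an estimator. Weber [28] showed that efficient probabilistic values are random-order values. Charnes et al. [4] found the least squares description, which is the case $s_0=1$ of Theorem 4.3. We use the multilinear extension [20] and the description of indices by measures on $[0,1]$ [8, 11]. The word "phantom" is borrowed from the generalized median rules of social choice [19].

PB estimators of interactions were given for STI [23] and SII [26]. Later methods use stratification [17], regression [13, 14], proxy models [24] or a reduction to SVs [25]. KernelSHAP-IQ [13] goes in the opposite direction to ours and finds a least squares description of pairwise SII. Uribarri and Matakos [27] count the evaluations needed for exactness on models of bounded order. We know of no earlier random-order formula for FSI with $s_0\ge2$, and of no classification of s-efficient indices.

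The closest general result is that every least squares fit is an average of interpolants weighted by squared determinants [1, 9]. Volume sampling [6] therefore also gives an unbiased estimate from the minimal number of evaluations. For FSI, it requires a determinantal sample from all $2^d$ coalitions and a linear solve in each draw. We show that one uniform permutation suffices, and that every coefficient of the interpolant is then a signed sum of boundedly many evaluations.

Our evaluation sets are maximum classes in the sense of VC theory, such as unions of intervals [10]. We count them by the polynomial method of [22]. The expansion in Theorem 4.1 is a discrete analogue of the Newton form of Kergin interpolation [16].

## 3 Cardinal Interaction Indices and Permutation-based Approximation

**Notations.** Let $D=\{1,\dots,d\}$ with $d\ge 2$. Lower case letters denote cardinalities, so $s=|S|$. We identify a game $\nu:\mathcal P(D)\to\mathbb R$ with its multilinear polynomial $\sum_R a_\nu(R)x^R$, where $x^R=\prod_{i\in R}x_i$. Its *order* is the degree of this polynomial. A feature is *null* if $\nu$ does not depend on it. For a maximum order $1\le s_0\le d$ there are $d_{s_0}=\sum_{s=1}^{s_0}\binom ds$ scores. We write $\nu_0=\nu-\nu(\emptyset)$ and $(y)_n=y(y+1)\cdots(y+n-1)$.

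For $T\subseteq D\setminus S$, the discrete derivative is $\delta^\nu_S(T)=\sum_{L\subseteq S}(-1)^{s-l}\nu(T\cup L)$. A CII has the two equivalent forms [15; 12, Theorem 4.1]

$$I^m(S)=\sum_{T\subseteq D\setminus S}m_s(t)\,\delta_S^\nu(T)=\sum_{T\subseteq D}(-1)^{s-|T\cap S|}\,m_s(t-|T\cap S|)\,\nu(T).\tag{1}$$

A finite signed *mixing measure* $\xi$ on $[0,1]$ defines a CII $I^\xi$ for every $d$ through $m_s(t)=\int p^t(1-p)^{d-s-t}\,d\xi(p)$. We write $I^{\alpha,\beta}$ when $\xi$ is the $\mathrm{Beta}(\alpha,\beta)$ distribution. This is the point mass at $0$ if $\alpha=0$, and at $1$ if $\beta=0$. For this index,

$$m_s(t)=\frac{(\alpha)_t(\beta)_{d-s-t}}{(\alpha+\beta)_{d-s}},\qquad I^{\alpha,\beta}_{x^R}(S)=\frac{(\alpha)_{r-s}}{(\alpha+\beta)_{r-s}}\quad\text{for }S\subseteq R,\tag{2}$$

and the score in the game $x^R$ is zero if $S\not\subseteq R$. SII is $I^{1,1}$. The top orders of STI and FSI are $I^{1,s_0}$ and $I^{s_0,s_0}$.

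**Definition 3.1 (s-efficiency [12]).** A CII is *s-efficient* at order $s$ if $\sum_{|S|=s}I^m(S)$ does not depend on the values $\nu(T)$ with $s\le t\le d-s$.

**Definition 3.2 (FSI [26]).** Let $\mu(t)=(t-1)!\,(d-t-1)!/(d-1)!$. Among the games of order at most $s_0$ that agree with $\nu$ at $\emptyset$ and $D$, let $f$ minimize $\sum_{0<t<d}\mu(t)(\nu(T)-f(T))^2$. Then $I^{\mathrm{FSI}}(S)=a_f(S)$.

### 3.1 Random Orders with Phantom Features

Let $Z$ be a set of $q\ge0$ *phantoms*, disjoint from $D$, and let $\pi$ be a uniformly random order of $D\cup Z$. For $S\subseteq D$, let $n_S(i)$ be the number of elements of $S\cup Z$ that strictly precede $i$. The *gaps* of $S$ are

$$\Gamma_g=\{i\in D\setminus S: n_S(i)=g\},\qquad g=0,\dots,s+q.$$

For a set $G$ of gap indices, let $\Gamma_G=\bigcup_{g\in G}\Gamma_g$.

**Lemma 3.3.** For every fixed set $G$ of $j$ gap indices, $\mathbb E[\delta^\nu_S(\Gamma_G)]=I^{j,\,s+q+1-j}(S)$.

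Lower bounds require a definition of PB approximation in general.

**Definition 3.4 (PB estimator).** A *PB estimator of order $s$ with $q$ phantoms* assigns a linear functional $\nu\mapsto\Phi^\nu_\pi(S)$ to every finite $D$, every order $\pi$ of $D\cup Z$ and every $S\subseteq D$ of size $s$. It may also use an independent random seed whose law does not depend on $D$. For each value of the seed we require:

- **(P1)** Renaming the features in $\nu$, $\pi$ and $S$ does not change the estimate.
- **(P2)** Let $i$ be null. If $i\in S$, the estimate is zero. Otherwise, deleting $i$ from $D$ and $\pi$ does not change it.

The *cost* $K(d)$ is the largest number of coalitions, over all orders and seeds, on whose values the estimates depend when $|D|=d$.

Condition (P2) is the null-player-out property [7], which every $I^\xi$ has itself. The PB estimators of the SV and STI satisfy it. The PB estimator of SII in [26] does not, because it needs the elements of $S$ to be adjacent.

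## 4 ORDER-IQ: Random-Order Formulas for any-order Interactions

We first construct the estimator for FSI (Section 4.1) and give its weights (Section 4.2). We then show that its phantoms are necessary and relate them to s-efficiency (Section 4.3). The proofs are in the appendix.

### 4.1 Random-ORDER Interaction Quantification (ORDER-IQ)

A permutation estimate of the SV consists of the coefficients of the additive game that interpolates $\nu$ on a chain. We extend this view to any order. For a *pattern* $e=(e_0,e_1,\dots)$ of zeros and ones, define

$$U(S)=\{i\in D\setminus S:e_{n_S(i)}=1\},\qquad b_S=\prod_{i\in S}\big(x_i-e_{n_S(i)}\big),$$

and the evaluation set $\mathcal A_\pi=\{U(S)\cup L: |S|\le s_0,\ L\subseteq S\}$.

**Theorem 4.1.** For every $q$, $\pi$ and $e$,

$$\nu=\sum_{S\subseteq D}\delta^\nu_S(U(S))\,b_S .$$

The set $\mathcal A_\pi$ has exactly $d_{s_0}+1$ elements. The partial sum $P_\pi\nu$ over $|S|\le s_0$ is the unique game of order at most $s_0$ that agrees with $\nu$ on $\mathcal A_\pi$.

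**Definition 4.2 (ORDER-IQ).** Take $q=s_0-1$ and $e=(1,0,1,0,\dots)$. For $1\le s\le s_0$, the ORDER-IQ estimate $\hat I_\pi(S)$ is the coefficient of $x^S$ in $P_\pi\nu$.

The alternating pattern makes these coefficients telescope. Call $J=\{g_1<\dots<g_n\}\subseteq\{0,\dots,s+s_0-1\}$ *admissible* if $n\le s_0-s$ and $g_k\equiv k-1 \pmod 2$ for all $k$. The empty set is admissible. Let $J^*$ consist of the first, third, fifth, … of the gap indices outside $J$.

**Theorem 4.3 (Random-order formula for FSI).** For every game and $1\le s\le s_0$,

$$\hat I_\pi(S)=\sum_{J\text{ admissible}}\ \sum_{L\subseteq J}(-1)^{l}\,\delta^\nu_S\big(\Gamma_{J^*\cup L}\big)\qquad\text{and}\qquad \mathbb E\big[\hat I_\pi(S)\big]=I^{\mathrm{FSI}}(S).\tag{3}$$

ORDER-IQ is a PB estimator, and for every single $\pi$:

1. It is efficient, that is, $\sum_{1\le |S|\le s_0}\hat I_\pi(S)=\nu_0(D)$.
2. If $\delta_S^\nu$ is constant, $\hat I_\pi(S)$ equals that constant. In particular, the dummy axiom holds.
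3. It is exact on games of order at most $s_0$.
4. It uses $d_{s_0}+1$ evaluations. No method that has property 3 in every run uses fewer in the worst case.

Let $\kappa$ be the number of derivatives in (3). Then $\kappa\le3^{s+s_0}$, and $\kappa=1$ at the top order. Let $\bar I$ be the average of $\hat I_\pi$ over $M$ independent orders.

**Proposition 4.4.** If $\max_T|\nu(T)-h(T)|\le\eta$ for some game $h$ of order at most $s_0$, then for $\varepsilon>0$,

$$\mathbb P\big(|\bar I(S)-I^{\mathrm{FSI}}(S)|>\varepsilon\big)\le2\exp\Big(-\frac{M\varepsilon^2}{2\cdot4^s\kappa^2\eta^2}\Big).$$

If $\nu$ is a sum of unanimity games with nonnegative coefficients, as in the synthetic experiments of [12], then

$$\sum_{|S|=s}\mathbb E\big[(\bar I(S)-I^{\mathrm{FSI}}(S))^2\big]\le\binom{s+s_0-1}{s}\frac{\kappa^2\,\nu_0(D)^2}{M}.$$

The second bound covers all $\binom ds$ scores together and still does not depend on $d$.

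**Computational Complexity.** One draw shuffles $d+s_0-1$ elements and evaluates the model on $\mathcal A_\pi$. Each score is a signed sum of at most $2^s\kappa$ of these values. No linear system is solved, and any selected score can be computed alone from (3).

### 4.2 Lower-Order Weights of FSI

Tsai et al. [26] express FSI through Möbius coefficients. SHAP-IQ and SVARM-IQ need the weights $m_s$, which [12] has only for $s=s_0$.

**Theorem 4.5.** For $1\le s\le s_0$,

$$I^{\mathrm{FSI}}(S)=\sum_{j=s}^{s_0}(-1)^{j-s}\binom{s_0}{j}\binom{j-1}{s-1}\,I^{j,\,s+s_0-j}(S).$$

Hence FSI is the CII with weights

$$m_s^{\mathrm{FSI}}(t)=\sum_{j=s}^{s_0}(-1)^{j-s}\binom{s_0}{j}\binom{j-1}{s-1}\frac{(j)_t\,(s+s_0-j)_{d-s-t}}{(s+s_0)_{d-s}} .$$

### 4.3 s-Efficiency and the Number of Phantoms

Without phantoms, $\Gamma_0\cup\dots\cup\Gamma_{j-1}$ consists of the features outside $S$ that precede the $j$-th element of $S$.

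**Theorem 4.6 (s-efficiency is the random-order property).** Let $d\ge2s$ and $q=0$. A CII is s-efficient at order $s$ if and only if there are real numbers $\lambda_1,\dots,\lambda_s$ such that, for all $\nu$ and $|S|=s$,

$$I^m(S)=\mathbb E\Big[\sum_{j=1}^s\lambda_j\,\delta^\nu_S(\Gamma_0\cup\dots\cup\Gamma_{j-1})\Big].\tag{4}$$

The $\lambda_j$ are unique, and the sum over $S$ of the bracket is the same for every $\pi$. Top-order STI has $\lambda=(1,0,\dots,0)$, and SII has $\lambda=(1/s,\dots,1/s)$. Top-order FSI is not s-efficient if $s\ge2$ and $d\ge3s-2$.

For SII, formula (4) updates all $\binom ds$ scores with each permutation, where the baseline in [12] updates $d-s+1$. By Theorem 4.1, all orders up to $s_0$ together need at most $s_0(d_{s_0}+1)$ evaluations.

The next theorem covers all PB estimators, whether or not they are built from gaps.

**Theorem 4.7 (Dichotomy).** Fix $s\ge1$, $q\ge0$ and a finite signed measure $\xi$ on $[0,1]$.

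1. Suppose that the restriction of $\xi$ to $(0,1)$ has a polynomial density of degree less than $s+q$. Then $I^\xi$ has an unbiased PB estimator of order $s$ with $q$ phantoms and $K(d)\le d_s+1$.
2. Otherwise, there is $c>0$ such that every unbiased PB estimator of $I^\xi$ of order $s$ with $q$ phantoms has $K(d)\ge2^{cd}$ for all large $d$.

The *phantom number* of an index is the least $q$ that permits an unbiased PB estimator of subexponential cost.

**Corollary 4.8.**

1. Let $\xi$ have no mass at $0$ or $1$. Then $I^\xi$ has phantom number $0$ at order $s$ if and only if it is s-efficient for all $d\ge2s$.
2. FSI has phantom number exactly $s_0-1$ at every order $1\le s\le s_0$.

For $s=1$, the dichotomy characterizes the SV without the efficiency axiom. It is the only semivalue without mass at $0$ or $1$ that has phantom number $0$.

## 5 Examples

The following values are exact consequences of Section 4.

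**Phantom numbers.**

| Index | Mixing measure | Phantom number |
|---|---|---|
| SV and SII | uniform | $0$ |
| STI, top order | $\mathrm{Beta}(1,s_0)$ | $0$ |
| FSI, top order | $\mathrm{Beta}(s_0,s_0)$ | $s_0-1$ |
| FSI, $s=1$ and $s_0=2$ | density $4-6p$ | $1$ |
| Beta Shapley [18], positive integer parameters | $\mathrm{Beta}(\alpha,\beta)$ | $\alpha+\beta-2$ |
| Banzhaf, any order | point mass at $1/2$ | $\infty$ |

**A three-way interaction.** Let $\nu=x_1x_2x_3$ and $s_0=2$. Up to renaming the features, there are four orders.

| $\pi$ | $P_\pi\nu$ |
|---|---|
| $z,1,2,3$ | $x_1x_3$ |
| $1,z,2,3$ | $x_1x_3+x_2x_3-x_3$ |
| $1,2,z,3$ | $x_2x_3$ |
| $1,2,3,z$ | $x_1x_2+x_2x_3-x_2$ |

The coefficients in each row sum to $1$. Averaging over all orders gives $1/2$ for each pair and $-1/6$ for each feature, which are the FSI scores.

## 6 Limitations

The lower bound applies to linear estimators that satisfy (P2). A condition of this kind is needed, since reweighting $\delta^\nu_S(\Gamma_0)$ according to $d$ and $|\Gamma_0|$ gives an unbiased estimator of any CII. We do not know whether nonlinear estimators that satisfy (P2) can use fewer phantoms.

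Like other PB methods, ORDER-IQ uses one derivative per top-order score and draw. We do not claim that it is more accurate on arbitrary games than methods that reuse each evaluation for all scores, and we report no experiments. Our bound on $\kappa$ grows exponentially with $s_0$.

## 7 Conclusion

The s-efficient CIIs of order $s$ are exactly the linear combinations of $s$ random-order indices. Other indices with polynomial mixing densities become random-order indices once phantoms are added, and the degree determines how many are needed. FSI needs $s_0-1$. With them, the least squares fit that defines FSI is an average of interpolants along random orders, as it is for the SV.

**Future work.** It remains to compare ORDER-IQ with regression and proxy methods on trained models, and to find the PB estimator of FSI with the smallest variance. Nonuniform orders would give asymmetric versions of FSI that keep properties 1–3 of Theorem 4.3.

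## Appendix

### Organisation of the Appendix

Appendix A proves Lemma 3.3 and a lemma on the FSI residual. Appendix B proves the results of Section 4 in the order in which they are stated.

## A Auxiliary Results

### A.1 Proof of Lemma 3.3

Generate $\pi$ from independent uniform arrival times in $[0,1]$. The times of $S\cup Z$ cut $[0,1]$ into $s+q+1$ intervals whose lengths are $\mathrm{Dirichlet}(1,\dots,1)$ distributed. The total length $p$ of the intervals indexed by $G$ therefore has law $\mathrm{Beta}(j,s+q+1-j)$. Given the times of $S\cup Z$, every other feature lies in $\Gamma_G$ independently with probability $p$. Hence $\mathbb P(\Gamma_G=T)=\mathbb E[p^t(1-p)^{d-s-t}]$. ∎

### A.2 The Residual of FSI

**Lemma A.1.** Let $f$ be as in Definition 3.2 and $\rho=\nu-f$. If $1\le s\le j\le s_0$, then $I_\rho^{j,\,s+s_0-j}(S)=0$.

*Proof.* We have $\rho(\emptyset)=\rho(D)=0$. Optimality of $f$ gives

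$$\sum_{0<t<d}\mu(t)\rho(T)h(T)=0\tag{5}$$

for every game $h$ of order at most $s_0$ with $h(\emptyset)=h(D)=0$.

Write $l=|T\cap S|$. By (2), the weight $m_s(t-l)$ of the index is a constant multiple of $(t-l+j-1)!\,(d-t+l+s_0-j-1)!$. By (1), the index of $\rho$ is thus a constant multiple of the left side of (5) for

$$h(T)=H_t(l):=(-1)^l\,(t)_{j-l}\,(d-t)_{s_0-j+l}.$$

Here $h(\emptyset)$ contains the factor $(0)_j=0$, and $h(D)$ contains $(0)_{s_0-j+s}=0$.

It remains to bound the order of $h$. For $0\le n\le s$, the $n$-th forward difference in $l$ is

$$\begin{aligned}\Delta^nH_t(0)&=(-1)^n(t)_{j-n}(d-t)_{s_0-j}\sum_{l=0}^n\binom nl(t+j-n)_{n-l}\,(d-t+s_0-j)_l\\&=(-1)^n(t)_{j-n}\,(d-t)_{s_0-j}\,(d+s_0-n)_n,\end{aligned}$$

by the Chu–Vandermonde identity. This has degree at most $s_0-n$ in $t$. So $H_t(l)=\sum_{n=0}^s\binom ln\Delta^nH_t(0)$ is a polynomial of total degree at most $s_0$ in $(t,l)$. Both $t$ and $l$ are linear in $x$, and the reduction $x_i^2=x_i$ does not raise degrees. Hence (5) applies. ∎

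## B Proofs

### B.1 Proof of Theorem 4.1

We first show that

$$b_R(U(S)\cup L)=0\qquad\text{whenever } r>s \text{ and } L\subseteq S.\tag{6}$$

Scan $\pi$ from the left and track the number of elements of $R$ seen minus the number of elements of $S$ seen. This count starts at $0$, ends at $r-s>0$ and moves by at most one per step. It first reaches $1$ at some $i\in R\setminus S$, and there $n_R(i)=n_S(i)$. At the coalition $U(S)\cup L$ we have $x_i=e_{n_S(i)}=e_{n_R(i)}$. The corresponding factor of $b_R$ vanishes, which proves (6).

Next, $\delta_S^{b_R}(U(S))=\mathbf 1(R=S)$. Indeed, if $S\not\subseteq R$, then $b_R$ ignores a feature of $S$. If $S\subsetneq R$, we use (6). If $S=R$, the derivative is the leading coefficient, which is $1$. The $2^d$ games $b_R$ therefore form a basis with dual basis $\nu\mapsto\delta^\nu_S(U(S))$. This gives the expansion.

By (6), $\nu-P_\pi\nu$ vanishes on $\mathcal A_\pi$. Hence restriction to $\mathcal A_\pi$ maps the games of order at most $s_0$ onto $\mathbb R^{\mathcal A_\pi}$. If such a game vanishes on $\mathcal A_\pi$, its expansion coefficients vanish, for $s\le s_0$ by the definition of $\mathcal A_\pi$ and for $s>s_0$ by its order. So restriction is bijective. This proves uniqueness and $|\mathcal A_\pi|=d_{s_0}+1$. ∎

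### B.2 Proof of Theorem 4.3

**Explicit formula.** The coefficient of $x^S$ in $P_\pi\nu$ is

$$\hat I_\pi(S)=\sum_{R\supseteq S,\ r\le s_0}\delta^\nu_R(U(R))\prod_{i\in R\setminus S}\big(-e_{n_R(i)}\big).$$

The product vanishes unless $n_R(i)$ is even for all $i\in R\setminus S$. If a gap of $S$ contains several elements of $R$, two of them are consecutive in $R\cup Z$, and one has odd $n_R$. The remaining sets thus have $R\setminus S=\{i_1,\dots,i_n\}$ with $i_k\in\Gamma_{g_k}$ and $g_1<\dots<g_n$. Since $n_R(i_k)=g_k+k-1$, the product is $(-1)^n$ if $J=\{g_1,\dots,g_n\}$ is admissible, and zero otherwise.

Fix an admissible $J$. Inside $\Gamma_{g_k}$, the set $U(R)$ contains exactly the features before $i_k$. A gap $g\notin J$ lies in $U(R)$ if $g+|J\cap[0,g)|$ is even, and is disjoint from $U(R)$ otherwise. This number has the same parity as the number of indices below $g$ outside $J$. It is therefore even exactly for $g\in J^*$.

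For any gap $\Gamma$ and any set function $F$,

$$\sum_{i\in\Gamma}\big[F(\Gamma^{<i}\cup\{i\})-F(\Gamma^{<i})\big]=F(\Gamma)-F(\emptyset),$$

where $\Gamma^{<i}$ is the part of $\Gamma$ before $i$. The derivative $\delta^\nu_R$ is the mixed difference of $\delta^\nu_S$ in $i_1,\dots,i_n$. Applying the identity in each gap of $J$ gives

$$\sum_{i_1,\dots,i_n}\delta_R^\nu(U(R))=\sum_{L\subseteq J}(-1)^{n-l}\,\delta_S^\nu(\Gamma_{J^*\cup L}).$$

If a gap of $J$ is empty, both sides are zero and $J$ can be skipped. Otherwise every coalition on the right also occurs on the left, and so lies in $\mathcal A_\pi$. Multiplying by $(-1)^n$ and summing over $J$ proves the first part of (3). Linearity, (P1) and (P2) can be read from this formula.

**Unbiasedness.** At least $s+s_0-n\ge2s$ gap indices lie outside an admissible $J$. So at least $s$ of them belong to $J^*$, and at least $s$ do not. Hence

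$$s\le|J^*\cup L|\le s_0.\tag{7}$$

Write $\nu=f+\rho$ as in Lemma A.1. Since $P_\pi f=f$, the estimate for $f$ is $a_f(S)=I^{\mathrm{FSI}}(S)$. By Lemma 3.3, each derivative in the estimate for $\rho$ has expectation $I_\rho^{j,\,s+s_0-j}(S)$ with $j=|J^*\cup L|$. This is zero by (7) and Lemma A.1.

**Property 1.** If $r>s_0$, then $R\cup Z$ has at least $2s_0$ elements. At least $s_0$ of them are at even positions within $R\cup Z$, and at least $s_0$ are at odd positions. There are only $s_0-1$ phantoms, so $b_R$ has a factor $x_i$ and a factor $x_{i'}-1$. It vanishes at $\emptyset$ and $D$. Therefore $P_\pi\nu(D)-P_\pi\nu(\emptyset)=\nu_0(D)$.

**Properties 2 and 3.** If $\delta^\nu_S$ is constant, the inner sum in (3) vanishes for every $J\ne\emptyset$. If $\nu$ has order at most $s_0$, then $P_\pi\nu=\nu=f$.

**Property 4.** The count follows from Theorem 4.1. Suppose that a run of some method on the zero game evaluates at most $d_{s_0}$ coalitions. By counting dimensions, some nonconstant game of order at most $s_0$ vanishes on all of them. It has a nonzero score, yet this run cannot distinguish it from the zero game. ∎

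### B.3 Proof of Proposition 4.4

By linearity and exactness, $\hat I_\pi(S)-a_h(S)$ is the estimate for $\nu-h$. By (3), it lies in $[-2^s\kappa\eta,\,2^s\kappa\eta]$. Hoeffding's inequality gives the first bound.

For the second, $0\le\delta^\nu_S\le\nu_0(D)$. By Cauchy–Schwarz and Lemma 3.3, $\mathbb E[\hat I_\pi(S)^2]$ is at most $\kappa\,\nu_0(D)$ times a sum of $\kappa$ terms $I^{j,\,s+s_0-j}(S)$. By (7), each has $j\le s_0$. For $r\ge s$, formula (2) gives

$$\sum_{|S|=s}I_{x^R}^{j,\,s+s_0-j}(S)\le\binom rs\frac{(s_0)_{r-s}}{(s+s_0)_{r-s}}=\frac{(r-s+1)_s}{(r-s+s_0)_s}\cdot\frac{(s_0)_s}{s!}\le\binom{s+s_0-1}{s}.$$

The coefficients $a_\nu(R)$ with $R\neq\emptyset$ are nonnegative and sum to $\nu_0(D)$. This bounds the total variance of one draw, and averaging divides it by $M$. ∎

### B.4 Proof of Theorem 4.5

For $s\le j\le s_0$, let

$$\lambda_j=\prod_{\substack{s\le i\le s_0\\ i\ne j}}\frac{i}{i-j}=(-1)^{j-s}\binom{s_0}j\binom{j-1}{s-1}.$$

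These are the Lagrange weights that extrapolate from the nodes $s,\dots,s_0$ to $0$. Hence $\sum_j\lambda_j(j)_n=(0)_n=\mathbf 1(n=0)$ for $n\le s_0-s$. By (2), the functional $\sum_j\lambda_jI^{j,\,s+s_0-j}(S)$ maps $x^R$ to $\mathbf 1(R=S)$ whenever $r\le s_0$. It thus maps $f$ to $a_f(S)$. By Lemma A.1, it maps $\rho$ to zero. The weights follow from (2). ∎

### B.5 Proof of Theorem 4.6

Let $w(t)=\binom{d-s}{t}m_s(t)$ for $0\le t\le d-s$. For $s\le t\le d-s$, formula (1) shows that the coefficient of $\nu(T)$ in $\sum_{|S|=s}I^m(S)$ is

$$\sum_{l=0}^s(-1)^{s-l}\binom tl\binom{d-t}{s-l}m_s(t-l)=\frac{t!\,(d-t)!}{s!\,(d-s)!}\sum_{l=0}^s(-1)^{s-l}\binom sl w(t-l).$$

This extends the calculation for SII in [12]. So s-efficiency means that all $s$-th differences of $w$ vanish, that is, $w$ is a polynomial of degree less than $s$. Such CIIs form a space of dimension $s$.

By Lemma 3.3, the $j$-th index in (4) is $I^{j,\,s+1-j}$. Its $w(t)$ is the probability that the $j$-th element of $S$ has position $t+j$, namely

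$$\binom{t+j-1}{j-1}\binom{d-t-j}{s-j}\Big/\binom ds .$$

This has degree $s-1$, so the index is s-efficient. On games $x^R$ with $R\supseteq S$ and $r=s+n$, it takes the values $(j)_n/(s+1)_n$. For $1\le j\le s$ and $0\le n<s$, these values form an invertible matrix, because $(j)_n$ has degree exactly $n$ in $j$. The $s$ indices are therefore a basis, which proves the equivalence and uniqueness.

For $\nu=x^R$, the sum over $S$ of the bracket in (4) depends only on the order that $\pi$ induces on $R$. It is unchanged by renaming the elements of $R$, so it is the same for all $\pi$. Linearity extends this to all games.

Top-order STI is $I^{1,s}$. The average of $\mathrm{Beta}(j,s+1-j)$ over $j=1,\dots,s$ is uniform, which gives SII. For top-order FSI, $w(t)$ is proportional to $(t+1)_{s-1}(d-s-t+1)_{s-1}$, which has degree $2s-2\ge s$. It cannot agree with a polynomial of lower degree on $d-s+1\ge2s-1$ points. ∎

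### B.6 Proof of Theorem 4.7

**Part 1.** The densities of $\mathrm{Beta}(j,s+q+1-j)$ for $1\le j\le s+q$ are nonzero multiples of the Bernstein basis of degree $s+q-1$. Including the two point masses, we can write

$$\xi=\sum_{j=0}^{s+q+1}\lambda_j\,\mathrm{Beta}(j,s+q+1-j).$$

Let the seed be a uniformly chosen $j$, and return $(s+q+2)\lambda_j\,\delta^\nu_S(\Gamma_0\cup\dots\cup\Gamma_{j-1})$. This is a PB estimator, and it is unbiased by Lemma 3.3. Its cost is at most $d_s+1$ by Theorem 4.1 with $e_n=\mathbf 1(n<j)$.

**Part 2.** Let $\Phi$ be an unbiased PB estimator. We study the sum $\Sigma(\nu)=\sum_{|S|=s}\Phi_\pi^\nu(S)$ in four steps.

*Step 1: the sum as a functional on polynomials.* Fix the seed and the relative order of the phantoms. The phantoms cut $D$ into blocks $0,\dots,q$. By (P2) and (P1), $\Sigma(x^R)$ depends only on the numbers $r_0,\dots,r_q$ of elements of $R$ in the blocks. Define a linear functional $N$ on $\mathbb R[p_0,\dots,p_q]$ by

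$$N(p_0^{r_0}\cdots p_q^{r_q})=\Sigma(x^R).$$

For a polynomial $h$ in one variable $y$, let $h[p_0,\dots,p_q]$ be its divided difference. We claim that

$$\mathbb E\,N\big(h[p_0,\dots,p_q]\big)=\frac1{q!\,s!}\int h^{(s+q)}\,d\xi,\tag{8}$$

where the expectation is over the seed and the relative order of the phantoms.

For $h=y^{r+q}$, the divided difference is the sum of all $\binom{r+q}{q}$ monomials of degree $r$ [2]. Under a uniform order, $(r_0,\dots,r_q)$ is uniform over their exponents and independent of the relative order of the phantoms. By unbiasedness, the left side of (8) is

$$\binom{r+q}q\binom rs\int y^{r-s}\,d\xi$$

for $r\ge s$, and zero for $r<s$. This equals the right side. For $\deg h<q$ both sides vanish. Linearity proves (8).

*Step 2: small cost forces $N$ to vanish on many polynomials.* Let $n=\lfloor d/(q+1)\rfloor$ and $1\le k\le n/2$, and assume that

$$K(d)<\binom nk.\tag{9}$$

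By (P2), $K$ is nondecreasing. Consider a feature set and an order with exactly $n$ features in each block. The coefficient of $\nu(T)$ in $\Sigma(\nu)$ is the value of $\Sigma$ on the game $x^T\prod_{i\notin T}(1-x_i)$. If $T$ has $t_g$ elements in block $g$, this value is

$$N\Big(\prod_{g=0}^q p_g^{t_g}(1-p_g)^{n-t_g}\Big).$$

If $k\le t_g\le n-k$ for some $g$, at least $\binom nk$ coalitions share this coefficient. By (9), it is zero.

Put $\omega(y)=y^k(1-y)^k$. For fixed $g$, the products with $k\le t_g\le n-k$ span all multiples of $\omega(p_g)$ that have degree at most $n$ in each variable. Thus $N$ vanishes on these multiples.

*Step 3: passing to one variable.* Let $h=\omega^{q+1}\tilde h$ have degree at most $n$. The Leibniz rule for divided differences [2] gives

$$h[p_0,\dots,p_q]=\sum_{0=i_0\le i_1\le\dots\le i_{q+1}\le q}\ \Big(\prod_{u=0}^{q}\omega[p_{i_u},\dots,p_{i_{u+1}}]\Big)\,\tilde h[p_{i_{q+1}},\dots,p_q].$$

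The $q+1$ increments $i_{u+1}-i_u$ sum to at most $q$, so one of them is zero. Every term therefore contains a factor $\omega(p_g)$, and it has total degree at most $n$. By Step 2, $N$ vanishes on it, for every seed and every order of the phantoms. With (8), assumption (9) implies

$$\int h^{(s+q)}\,d\xi=0\qquad\text{whenever }\deg h\le n\text{ and }\omega^{q+1}\text{ divides }h.\tag{10}$$

*Step 4: conclusion.* A distribution on an interval whose $(s+q)$-th derivative vanishes is a polynomial of degree less than $s+q$. Since $\xi$ is not of this form on $(0,1)$, there are $\theta\in(0,1/2)$ and a smooth function $\varphi$ supported in $[\theta,1-\theta]$ with $\int\varphi^{(s+q)}d\xi\ne0$. Let

$$h_n(y)=\sum_{t=0}^n\varphi(t/n)\binom nt y^t(1-y)^{n-t},\qquad k=\Big\lfloor\frac{\theta n}{q+1}\Big\rfloor .$$

Only terms with $\theta n\le t\le(1-\theta)n$ occur, so $\omega^{q+1}$ divides $h_n$. Each derivative of the Bernstein polynomials of a smooth function converges uniformly to the corresponding derivative of the function [5, Section 6.3]. Hence $\int h_n^{(s+q)}d\xi\neq0$ for all large $n$, which contradicts (10).

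So (9) fails for all large $d$, and $K(d)\ge\binom nk\ge2^k$. Since $k=\theta d/(q+1)^2-O(1)$, the claim follows. ∎

### B.7 Proof of Corollary 4.8

**Part 1.** Suppose that the phantom number is $0$. By Theorem 4.7, $\xi$ has a polynomial density of degree less than $s$. It is then a linear combination of the measures $\mathrm{Beta}(j,s+1-j)$ with $1\le j\le s$, and Theorem 4.6 gives s-efficiency.

Conversely, let $I^\xi$ be s-efficient for all $d\ge2s$. Applying (4) to the games $x^R$ gives

$$\int p^n\,d\xi=\sum_{j=1}^s\lambda_j\frac{(j)_n}{(s+1)_n}\qquad\text{for }n\le d-s.$$

The equations with $n<s$ determine $\lambda$, so $\lambda$ does not depend on $d$. Thus $\xi$ and $\sum_j\lambda_j\,\mathrm{Beta}(j,s+1-j)$ have the same moments and are equal. Theorem 4.7 now applies with $q=0$.

**Part 2.** By Theorem 4.5, the mixing density of FSI at order $s$ is a sum of positive multiples of

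$$(-1)^{j-s}p^{j-1}(1-p)^{s+s_0-j-1},\qquad s\le j\le s_0.$$

Each has degree $s+s_0-2$ and leading coefficient $(-1)^{s_0-1}$. The sum therefore has degree exactly $s+s_0-2$. This is less than $s+q$ if and only if $q\ge s_0-1$, and Theorem 4.7 completes the proof. ∎
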